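\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\kav}{\langle k\rangle}
\newcommand{\kb}{\overline{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Prob}{\mathrm{Prob}}

\title{Degree correlations and entropy of tailored graph ensembles:\\ an elementary derivation by link exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the relation $\Pi(k,k')=Q(k,k')/F(k)F(k')$, by which Annibale, Coolen, Fernandes, Fraternali and Kleinjung expressed the degree correlations of a sparse random graph ensemble in terms of its kernel $Q$. Their path integral is replaced by one double count of link exchanges and a comparison of two products. The degree distribution can be any with finite positive mean, and $Q$ may be unbounded or have zeros, provided that discarding unrealizable degree sequences preserves the degree distribution and its mean. The relation then holds whenever the equation defining $F$ has a positive solution, and we determine when it does. We also prove self-averaging, and we prove the formula for the Shannon entropy under $\langle k\log k\rangle<\infty$ and a quantitative form of the proviso. The provisos are automatic for positive kernels, and can be met for every prescribed degree correlation function.
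\end{abstract}

\section{Introduction}

A null model for an observed network is useful only if one knows which statistics it reproduces. For the degrees this can be arranged by imposing them as constraints. Correlations between the degrees of neighbouring nodes are harder to control. One may give each link a weight $Q(k,k')$ that depends on the degrees at its ends \cite{PC}, but the constraints then compete with the weights, and the resulting relative degree correlations $\Pi(k,k')$ need not be proportional to $Q(k,k')$. The central result of Annibale et al.\ \cite{ACFFK} resolves this competition. For large graphs with degree distribution $p(k)$ it reads
\begin{align}
\Pi(k,k')&=\frac{Q(k,k')}{F(k)F(k')},\label{eq:main}\\
F(k)&=\sum_{k'}\frac{k'p(k')}{\kav}\,\frac{Q(k,k')}{F(k')}.\label{eq:F}
\end{align}
From it they obtained a kernel for any prescribed $\Pi$, and an explicit formula for the Shannon entropy of the associated ensemble.

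The derivation in \cite{ACFFK} represents the degree constraints by Fourier integrals, introduces two conjugate order parameter functions, and evaluates a path integral by formal steepest descent. The same method underlies the extensions in \cite{RSC,RC}. A second route is to enumerate. One counts pairings of half-links \cite{Bollobas} with given numbers of links between degree classes, as Peixoto did for block models \cite{Peixoto}, corrects for loops and multiple links, applies Stirling's formula, and maximizes the weighted count. For bounded degrees and positive kernels this can be made rigorous with the large deviation principle of Bordenave and Caputo \cite{BC}. With unbounded degrees one must also control the probability of obtaining a simple graph, and a maximization over infinitely many variables. Both routes pass through the partition function of the ensemble.

Here we prove (\ref{eq:main},\,\ref{eq:F}) without the partition function, and with no enumeration or extremization. We only compare graphs that differ in a few links. The idea is easiest to see for positive $Q$. Two links with end degrees $(k,k)$ and $(k',k')$ can be exchanged for two links with end degrees $(k,k')$. Counting such exchanges in both directions gives
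\[
\frac{\Pi(k,k)}{Q(k,k)}\,\frac{\Pi(k',k')}{Q(k',k')}=\Big[\frac{\Pi(k,k')}{Q(k,k')}\Big]^2,
\]
which is already (\ref{eq:main}), with $F(k)^2=Q(k,k)/\Pi(k,k)$. Equation (\ref{eq:F}) then says that the degrees are the prescribed ones. Exchanges of more than two links take care of kernels with zeros. Each exchange involves only nodes of fixed degrees, so hubs cause no difficulty. The entropy does require a count, but once the correlations are known there is nothing left to maximize, and a shuffle of half-links deals with loops and multiple links.

The ingredients have well-known origins. Double counting of link exchanges is the switching method \cite{McKay}, and such moves were used to sample the present ensembles in \cite{CDA}. Testing a reversibility identity against its own defect is a device from Stein's method of exchangeable pairs \cite{Chatterjee}. Equation (\ref{eq:F}) is a symmetric matrix scaling problem, whose solvability criterion is classical for finite matrices \cite{Brualdi,Idel}. What we call balance is the cyclical invariance of entropic optimal transport. Ghosal, Nutz and Bernton \cite{GNB} used it, for positive kernels, to identify limits without a variational problem, and theirs is the closest precedent for our strategy. Related limits for weighted random permutations appear in \cite{HLP,DLP}. Our contribution is to combine these ideas into a short and self-contained proof for degree-constrained simple graphs. The precise hypotheses are given in section \ref{sec:ensemble}.

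\section{Definitions and properties of joint degree distributions}

\subsection{Graphs, degrees and degree correlations}

Let $\bc=\{c_{ij}\}$ be the adjacency matrix of a graph on $N$ nodes that is simple, i.e.\ has no loops or multiple links. We write $\bk=(k_1,\ldots,k_N)$ for its degrees, $L=N\kb=\sum_ik_i$ for their sum, and $p(k|\bc)$ for the fraction of nodes of degree $k$. We put
\[
m(k,k')=\sum_{ij}c_{ij}\,\delta_{k,k_i}\delta_{k',k_j},\qquad
W_\bc(k,k')=\frac{m(k,k')}{L},\qquad w_\bc(k)=\frac{k\,p(k|\bc)}{\kb},
\]
reading $0/0$ as $0$. Thus $m(k,k')$ counts the oriented links with end degrees $(k,k')$, and $W_\bc$ is symmetric with row sums $w_\bc$. The relative degree correlation function of \cite{ACFFK} is
\begin{equation}
\Pi(k,k'|\bc)=\frac{(1-N^{-1})\,\kb^2\,W_\bc(k,k')}{kk'\,[p(k|\bc)-N^{-1}\delta_{kk'}]\,p(k'|\bc)}.
\label{eq:Pic}
\end{equation}

Throughout we fix a distribution $p$ on $\{0,1,2,\ldots\}$ with $0<\kav<\infty$, and a symmetric kernel $Q\geq0$. Angular brackets denote averages over $p$. We write $\K=\{k\geq1:p(k)>0\}$ and $w(k)=kp(k)/\kav$. A solution of (\ref{eq:F}) always means a function $F:\K\to(0,\infty)$.

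\subsection{Properties of balanced couplings}
\label{sec:couplings}

By a \emph{coupling} we mean a symmetric non-negative matrix $W$ on $\K\times\K$ that has row sums $w$ and vanishes wherever $Q$ does. A \emph{cycle} is a sequence $a_1,b_1,\ldots,a_r,b_r$ in $\K$, with $r\geq2$ and repetitions allowed, such that all $Q(a_t,b_t)$ and $Q(a_{t+1},b_t)$ are positive; here $a_{r+1}=a_1$. With each cycle we associate the products
\begin{equation}
A(W)=\prod_{t=1}^r\frac{W(a_t,b_t)}{Q(a_t,b_t)},\qquad
B(W)=\prod_{t=1}^r\frac{W(a_{t+1},b_t)}{Q(a_{t+1},b_t)}.
\end{equation}
A coupling is \emph{balanced} if $A(W)=B(W)$ for every cycle. We need four facts. The first three lead to (\ref{eq:main}); the fourth serves only to decide when $F$ exists.

\begin{itemize}
\item \emph{Alternating cycles:} if $V$ and $W$ are couplings and $V(a_1,b_1)>W(a_1,b_1)$, then $a_1,b_1$ extends to a cycle with $V>W$ at every $(a_t,b_t)$ and $V<W$ at every $(a_{t+1},b_t)$.

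The matrix $X=V-W$ is absolutely summable, with zero row and column sums. Draw an arrow from row $a$ to column $b$ if $X(a,b)>0$, and from column $b$ to row $a$ if $X(a,b)<0$. Let $R$ and $C$ be the sets of rows and columns reachable from column $b_1$, with $b_1\in C$. No arrow leaves these sets, so $X\leq0$ on $R\times C^c$ and $X\geq0$ on $R^c\times C$. Subtracting the row sums over $R$ from the column sums over $C$ gives
\[
0=\sum_{R^c\times C}X-\sum_{R\times C^c}X,
\]
so $X$ vanishes on $R^c\times C$. Hence $a_1\in R$, and a path from column $b_1$ to row $a_1$ supplies the cycle. The kernel is positive along it, because $X\neq0$ there.

\item \emph{Uniqueness:} there is at most one balanced coupling.

If $V\neq W$ are both balanced, then $V>W$ at some entry. The cycle just constructed gives $A(V)>A(W)=B(W)>B(V)$, a contradiction.

\item \emph{Product form:} if $F$ solves (\ref{eq:F}), then the balanced coupling is
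\begin{equation}
W(k,k')=w(k)w(k')\,\frac{Q(k,k')}{F(k)F(k')}.
\label{eq:product}
\end{equation}

Indeed, (\ref{eq:F}) says exactly that this matrix has row sums $w$. Both $A(W)$ and $B(W)$ equal $\prod_t[w(a_t)w(b_t)/F(a_t)F(b_t)]$.

\item \emph{Solvability:} suppose that a balanced coupling $W$ exists. Then (\ref{eq:F}) has a solution if and only if some coupling $V$ is positive wherever $Q$ is.

Necessity follows from (\ref{eq:product}). Given such a $V$, the matrix $W$ is also positive wherever $Q$ is, since an alternating cycle through an entry with $W=0<V$ would have $A(W)=0<B(W)$. Now join row $a$ to column $b$ whenever $Q(a,b)>0$. Along a spanning tree of each component of this bipartite graph we can solve $W(a,b)/Q(a,b)=x(a)y(b)$ for positive $x$ and $y$. Every other edge closes a cycle, so by balance the equation holds there too. Symmetry gives $[W(a,b)/Q(a,b)]^2=x(a)y(a)x(b)y(b)$. This is (\ref{eq:product}) with $F=w/\sqrt{xy}$, and taking row sums yields (\ref{eq:F}).
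\end{itemize}

\section{Degree correlations in the tailored ensembles}

\subsection{Definition of the ensembles}
\label{sec:ensemble}

For prescribed degrees $\bk$, the ensemble of \cite{PC,ACFFK} is
\begin{equation}
\Prob(\bc|\bk,Q)=\frac{1}{\mathcal Z(\bk,Q)}\prod_{i<j}\big[q_{ij}c_{ij}+(1-q_{ij})(1-c_{ij})\big]\prod_i\delta_{k_i,\sum_jc_{ij}},
\label{eq:ensemble}
\end{equation}
with $q_{ij}=\kb\,Q(k_i,k_j)/N$. The degrees themselves are drawn independently from $p$. We shall not need $Q$ to be normalized. Two points that are left implicit in \cite{ACFFK} must be settled before this defines a probability measure.

First, an unbounded kernel can give $q_{ij}\geq1$ for some pairs of large degrees. We replace such values by $\frac12$. The proofs of both theorems allow any other replacement in $[0,1]$ that is a symmetric function of the two degrees.

Second, $\mathcal Z(\bk,Q)$ can vanish, for instance when $L$ is odd. We call $\bk$ \emph{feasible} if its entries lie in the support of $p$ and $\mathcal Z(\bk,Q)>0$. The independent degrees have to be conditioned on a non-empty set $\D_N$ of feasible sequences, normally the set of all of them. Let $\alpha_N=\sum_{\bk\in\D_N}\prod_ip(k_i)$, and let $\E$ denote the average over degrees and graphs in the resulting ensemble. Limits are taken along sizes $N$ for which it is defined. The calculations of \cite{ACFFK} treat the conditioning as having no effect on the degree statistics. In terms of
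\[
\epsilon=\sum_k(1+k)\,|p(k|\bc)-p(k)|,
\]
we make this precise by assuming, for the correlations and for the entropy respectively,
\begin{gather}
\E\,\epsilon\to0,\tag{C1}\label{C1}\\
\E\,\epsilon=o(1/\log N)\quad\text{and}\quad\log\alpha_N=o(N).\tag{C2}\label{C2}
\end{gather}
Note that (\ref{C1}) also allows $\D_N$ to consist of one prescribed degree sequence.

These conditions exclude no pair $(p,Q)$ for which (\ref{eq:F}) is solvable. We show in the appendix that whenever a coupling exists one can choose $\D_N$ so that (\ref{C1}) holds, and also (\ref{C2}) if $\langle k\log k\rangle<\infty$. The set of all feasible sequences will do if $Q$ is positive, or if a coupling exists and $p$ has finite support.

\subsection{Asymptotic degree correlations}

The quantity calculated in the appendix of \cite{ACFFK} is
\begin{equation}
\Pi(k,k')=\frac{\kav}{p(k)p(k')kk'}\lim_{N\to\infty}\frac1N\,\E\,m(k,k'),\qquad k,k'\in\K.
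\label{eq:Pi}
\end{equation}

\begin{theorem}\label{thm:Pi}
Let $0<\kav<\infty$, let $Q\geq0$ be symmetric, and assume {\rm(\ref{C1})}. Then there is exactly one balanced coupling $W$. For all $k,k'\in\K$ the limit {\rm(\ref{eq:Pi})} exists and equals $W(k,k')/w(k)w(k')$, and $\Pi(k,k'|\bc)\to\Pi(k,k')$ in probability. Relation {\rm(\ref{eq:main})} holds for every solution $F$ of {\rm(\ref{eq:F})}. A solution exists if and only if some coupling has the same zeros as $Q$ on $\K\times\K$, and in particular whenever $Q$ is positive.
\end{theorem}

The proof has two steps.

\begin{itemize}
\item \emph{Typical graphs are almost balanced:} fix a cycle and put $f=A-B$. Uniformly over feasible $\bk$ with $\epsilon\leq\kav/2$, the average $\E_\bk$ over (\ref{eq:ensemble}) obeys
\begin{equation}
\E_\bk\big[f(W_\bc)^2\big]=\order(N^{-1}).
\label{eq:defect}
\end{equation}

Here $\kav/2\leq\kb\leq3\kav/2$, and constants may depend on the cycle. An \emph{exchange} consists of $2r$ distinct nodes $i_t,j_t$ of degrees $a_t,b_t$, together with two graphs $\bc,\bc'$ with degrees $\bk$. The graph $\bc$ contains all the links $i_tj_t$ and none of the links $i_{t+1}j_t$, and $\bc'$ is obtained from it by replacing the former by the latter.

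Given $\bc$, there are $\prod_tm(a_t,b_t)$ ways to select oriented links $i_tj_t$ with the right degrees. A selection defines an exchange unless two of its links share a node or are joined by a link. If $D$ is the largest degree in the cycle, then at most $2D$ nodes are within distance one of a selected link, and at most $4D^2$ oriented links of any required type touch these nodes. So only $\order(L^{r-1})$ selections fail. The same reasoning applies to $\bc'$. With $Q_A=\prod_tQ(a_t,b_t)$ and $Q_B=\prod_tQ(a_{t+1},b_t)$, the numbers of exchanges that start at $\bc$, and that end at $\bc'$, are therefore
\[
L^rQ_A\,[A(W_\bc)+\order(N^{-1})]\qquad\text{and}\qquad L^rQ_B\,[B(W_{\bc'})+\order(N^{-1})].
\]
An exchange alters only $2r$ factors in (\ref{eq:ensemble}), and changes the entries of $m$ by bounded amounts. Writing $P$ for (\ref{eq:ensemble}), we thus have
\[
\frac{P(\bc)}{Q_A}=[1+\order(N^{-1})]\,\frac{P(\bc')}{Q_B},\qquad f(W_\bc)=f(W_{\bc'})+\order(N^{-1}).
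\]
Since $A$ and $B$ are bounded, summing over all exchanges gives, up to errors $\order(N^{-1})$,
\[
\E_\bk[fA]=\sum_{\rm exchanges}\frac{P(\bc)f(W_\bc)}{L^rQ_A}
=\sum_{\rm exchanges}\frac{P(\bc')f(W_{\bc'})}{L^rQ_B}=\E_\bk[fB].
\]
The difference of the outer terms is $\E_\bk[f^2]$, which proves (\ref{eq:defect}).

\item \emph{Passage to the limit:} a balanced coupling $W$ exists, and each entry of $W_\bc$ converges to that of $W$ in probability.

List the functions $f$ of the countably many cycles as $f_1,f_2,\ldots$, and put
\[
\Phi(\bc)=\epsilon+\sum_n2^{-n}\min\{1,|f_n(W_\bc)|\}.
\]
By (\ref{C1}) and (\ref{eq:defect}), $\Phi\to0$ in probability. In particular there are sequences of graphs of positive probability along which $\Phi\to0$. Take any such sequence. By diagonal extraction, every subsequence has a further subsequence on which $W_\bc$ converges entrywise. The limit is symmetric, vanishes where $Q$ does, and is a zero of every $f_n$. It has row sums $w$, because $\sum_k|w_\bc(k)-w(k)|\to0$ and, for every $D$,
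\[
0\leq w_\bc(k)-\sum_{k'\leq D}W_\bc(k,k')\leq\sum_{k'>D}w_\bc(k').
\]
It is therefore the unique balanced coupling $W$. So $W_\bc\to W$ along every such sequence, which together with $\Phi\to0$ in probability proves the claim.
\end{itemize}

Formula (\ref{eq:Pic}) now gives $\Pi(k,k'|\bc)\to W(k,k')/w(k)w(k')$ in probability. Since $m(k,k')/N=\kb\,W_\bc(k,k')\leq k$, bounded convergence gives the same value for (\ref{eq:Pi}).\footnote{If $\log\alpha_N=o(N)$, then $\E\,\Pi(k,k'|\bc)$ also has this limit. The event that $p(k|\bc)<p(k)/2$ or $p(k'|\bc)<p(k')/2$ then has exponentially small probability. On it $\Pi(k,k'|\bc)\leq N^2$, and off it $\Pi(k,k'|\bc)=\order(\kb)$, which is uniformly integrable by (\ref{C1}).} The statements about $F$ are the last two facts of section \ref{sec:couplings}; for positive $Q$ one takes $V(k,k')=w(k)w(k')$. This proves Theorem \ref{thm:Pi}.\qed

\subsection{Existence of tailored ensembles}

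Let a target $\Pi\geq0$ be given that is symmetric and obeys the necessary constraints $\sum_{k'}w(k')\Pi(k,k')=1$. For any positive function $\phi$ on $\K$, the kernel $Q(k,k')=\phi(k)\Pi(k,k')\phi(k')$ admits the coupling $w(k)w(k')\Pi(k,k')$, and $F=\phi$ solves (\ref{eq:F}). By the appendix (\ref{C1}) can be met, and by Theorem \ref{thm:Pi} the ensemble then produces the prescribed $p$ and $\Pi$. The choice $\phi(k)=k/\kav$ is the canonical kernel of \cite{ACFFK}.

For general kernels the solvability criterion cannot be omitted. Take $p(1)=\frac23$ and $p(2)=\frac13$, with $Q(1,1)=0$ and $Q(1,2)=Q(2,2)=1$. The only coupling has $W(1,2)=\frac12$ and $W(2,2)=0$. Theorem \ref{thm:Pi} still identifies the correlations, but $\Pi(2,2)=0$ is not of the form (\ref{eq:main}).

\section{Shannon entropy}

Let $S=-N^{-1}\E\log\Prob(\bc)$ be the entropy per node of the ensemble, including the randomness of its degrees, and let $\pi(k)=e^{-\kav}\kav^k/k!$.

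\begin{theorem}\label{thm:S}
In the setting of Theorem \ref{thm:Pi}, assume $\langle k\log k\rangle<\infty$ and {\rm(\ref{C2})}. Then
\begin{align}
S={}&\frac12\kav\Big[\log\frac{N}{\kav}+1\Big]-\sum_kp(k)\log\frac{p(k)}{\pi(k)}\nonumber\\
&-\frac{1}{2\kav}\sum_{kk'}p(k)p(k')kk'\,\Pi(k,k')\log\Pi(k,k')+o(1).
\label{eq:S}
\end{align}
\end{theorem}

For canonical kernels this is the entropy formula of \cite{ACFFK}. The moment condition, which also appears in \cite{BC}, is exactly the condition for the first sum to be finite. Below $H$ denotes Shannon entropy, and $I(W)=2H(w)-H(W)$ is the mutual information of a symmetric distribution $W$ with marginal $w$.

\subsection{Counting graphs with given degree correlations}

Given $\bk$ and $m$, all graphs have the same weight in (\ref{eq:ensemble}). If $\mathcal N(\bc)$ is the number of simple graphs that share $\bk$ and $m$ with $\bc$, the chain rule gives
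\begin{equation}
NS=H(\bk)+H(m|\bk)+\E\log\mathcal N(\bc).
\label{eq:chain}
\end{equation}
Call a node a \emph{hub} if its degree exceeds $\Delta=\lfloor N^{1/4}\rfloor$. Let $h$ be the sum of the degrees of the hubs, and put $\xi=(h+N^{3/4})\log N$. Since $h/N\leq\epsilon+\sum_{k>\Delta}p(k)k\log k/\log\Delta$, our assumptions give $\E\,\xi=o(N)$. Given $\bk$, the matrix $m$ is determined by its entries with $k,k'\leq\Delta$ and by the neighbours of the hubs. It takes at most $(L+1)^{\Delta^2}N^h$ values, and $L\leq N^2$, so $H(m|\bk)=o(N)$.

\begin{itemize}
\item \emph{Size of a class:} for every simple graph $\bc$, with an absolute implied constant,
\begin{equation}
\log\mathcal N(\bc)=\frac L2\big[\log L-1-I(W_\bc)\big]-\sum_i\log k_i!+\order(\xi).
\label{eq:count}
\end{equation}

We begin with the usual count of half-links \cite{Bollobas,Peixoto}. Regard each link of $\bc$ as a pair of seats, each labelled by the degree of the node at that end. There are $s_k=Lw_\bc(k)$ seats with label $k$. Give node $i$ a set of $k_i$ distinguishable half-links. A \emph{seating} places, for each $k$, the half-links of the nodes of degree $k$ bijectively on the seats with label $k$. Each of the $\prod_ks_k!$ seatings defines a multigraph with the same $\bk$ and $m$ as $\bc$. Each simple graph with these data arises from exactly
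\[
\sigma=\prod_{k<k'}m(k,k')!\ \prod_km(k,k)!!\ \prod_ik_i!
\]
seatings, where $(2n)!!=2^nn!$. Indeed, one assigns its links to seat pairs of the same type, orients those with equal end degrees, and distributes the half-links of each node over its links. So $\mathcal N(\bc)=T/\sigma$, where $T\leq\prod_ks_k!$ is the number of seatings that give simple graphs.

To bound $T$ from below we apply the Fisher--Yates shuffle \cite{Knuth} to a seating that gives $\bc$, allowing only steps that keep the graph simple. These steps are the restricted swaps of \cite{CDEM}. Freeze the at most $2h$ seats on links that touch a hub. For each label $k\leq\Delta$ in turn, number its free seats $1,\ldots,s_k'$. For $t=s_k',\ldots,1$, swap the occupant of seat $t$ with that of some seat $u\leq t$. Seat $t$ is never touched again, so different sequences of choices give different seatings.

The choice $u=t$ is always allowed. If seat $t$ currently lies on the link $ij$, we may also choose any $u$ whose link avoids all neighbours of $i$ and of $j$, which include $i$ and $j$ themselves. There are at most $2\Delta$ such neighbours, and no node lies on more than $\Delta$ free links, so at most $4\Delta^2$ free seats are excluded. Hence
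\[
T\geq\prod_{k\leq\Delta}\prod_{t=1}^{s_k'}\max\{1,t-4\Delta^2\}\geq L^{-2h-4\Delta^3}\prod_ks_k!,
\]
because the middle expression is $\prod_ks_k!$ with at most $2h+4\Delta^3$ factors omitted, each at most $L$. Thus $\log\mathcal N(\bc)=\sum_k\log s_k!-\log\sigma+\order(\xi)$.

At most $\Delta^2+2h$ of the $m(k,k')$, and at most as many $s_k$, are nonzero. Stirling's formula, with an error $\order(\log N)$ for each of them, gives
\[
\log\mathcal N(\bc)=\sum_ks_k\log\frac{s_k}{e}-\frac12\sum_{kk'}m(k,k')\log\frac{m(k,k')}{e}-\sum_i\log k_i!+\order(\xi).
\]
Substituting $s_k=Lw_\bc(k)$ and $m=LW_\bc$ yields (\ref{eq:count}).
\end{itemize}

\subsection{Averaging over the ensemble}

We use a standard continuity property. Suppose that distributions $\nu_n$ on a countable set converge pointwise to $\nu$, and that $\sum\nu_ng\to\sum\nu g<\infty$ for some $g\geq0$ with $\sum e^{-g}<\infty$. Then $H(\nu_n)\to H(\nu)<\infty$. This follows by generalized dominated convergence from
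\begin{equation}
0\leq-x\log x\leq xg+e^{-g}\qquad(0\leq x\leq1).
\label{eq:dom}
\end{equation}

\begin{itemize}
\item \emph{Entropy of the degrees:} $H(\bk)/N\to H(p)$.

Let $\bar p(k)=\E\,p(k|\bc)$. The explicit law of $\bk$, and subadditivity and concavity of entropy, give
\[
N^{-1}\log\alpha_N-\sum_k\bar p(k)\log p(k)=N^{-1}H(\bk)\leq H(\bar p).
\]
By (\ref{C2}) and Fatou's lemma the left-hand side has lower limit at least $H(p)$. The right-hand side tends to $H(p)$, by the continuity property with $g(k)=k$.

\item \emph{Average of the class size:} the terms of (\ref{eq:count}), divided by $N$, may be replaced by their limiting forms.

All degrees are below $N$, and $\E\,\epsilon\log N\to0$. Hence $(\kb-\kav)\log N\to0$ in mean, and likewise
\[
Y=\sum_kp(k|\bc)\,k\log k\to\langle k\log k\rangle,\qquad \frac1N\sum_i\log k_i!\to\langle\log k!\rangle .
\]
Apply the continuity property to $w_\bc$ with $g=2\log k$, and to $W_\bc$ with $g=2\log(kk')$. The averages of $g$ are $2Y/\kb$ and $4Y/\kb$, so $W_\bc\to W$ implies $I(W_\bc)\to I(W)$ in probability. Jensen's inequality and (\ref{eq:dom}) give
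\[
-1\leq\kb\log\kb\leq Y,\qquad 0\leq\kb\,I(W_\bc)\leq\kb\,H(w_\bc)\leq2Y+2\kb .
\]
So $\kb\log\kb$ and $\kb\,I(W_\bc)$ are uniformly integrable, and they too converge in mean.
\end{itemize}

Inserting these limits into (\ref{eq:chain}) and (\ref{eq:count}), we find
\[
S=H(p)-\langle\log k!\rangle+\tfrac12\kav\big[\log(N\kav)-1-I(W)\big]+o(1).
\]
This is (\ref{eq:S}), since $\langle\log\pi(k)\rangle=\kav\log\kav-\kav-\langle\log k!\rangle$ and $I(W)=\sum_{kk'}W(k,k')\log\Pi(k,k')$. Theorem \ref{thm:S} is proved.\qed

\section{Discussion}

The relation between kernel and degree correlations rests on two observations. Link exchanges force the joint degree distribution of a typical graph to be nearly balanced, and there is only one balanced coupling with the given marginals. The function $F$, which arises in \cite{ACFFK} from a saddle point, is the rescaling of $Q$ that produces these marginals. Because the exchange argument bounds a second moment, it also proves the self-averaging that was asserted there without proof.

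Our results have some limits. They concern finite mean degree and fixed pairs $(k,k')$, and give no rate of convergence for $\Pi$. When $Q$ has zeros and $p$ has infinite support, we verify (\ref{C1}) and (\ref{C2}) only after discarding atypical degree sequences as well as infeasible ones; we do not claim that conditioning on feasibility alone is then always harmless. We have also left aside the further applications in \cite{ACFFK}, among them the distance between ensembles, whose formula was later corrected in \cite{RSC}.

\appendix
\section{Feasible degree sequences}

Here we verify the statements made at the end of section \ref{sec:ensemble}. The size $N$ runs through all sufficiently large values for which a feasible sequence exists. Put
\[
D=N^{1/5},\qquad \tau=\sum_{k>D}kp(k),\qquad \eta=N^{-1/10}+\tau .
\]
Then $\eta\to0$, and $\eta=o(1/\log N)$ if $\langle k\log k\rangle<\infty$. It therefore suffices to show that $\E\,\epsilon=\order(\eta)$ and $\log\alpha_N=o(N)$.

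\begin{itemize}
\item \emph{Positive kernels, with all feasible sequences retained.}

Before conditioning, the mean of $|p(k|\bc)-p(k)|$ is at most $\min\{N^{-1/2},2p(k)\}$. So the mean of $\epsilon$ is at most $(D+1)^2N^{-1/2}+4\tau=\order(\eta)$, and it is enough to bound $\alpha_N$ away from zero. We argue as in \cite{AL}. For positive $Q$, feasible means realizable by a simple graph. By the Erd\H{o}s--Gallai theorem \cite{EG}, degrees $k_1\geq\cdots\geq k_N$ with even sum are realizable if and only if
\[
\sum_{i\leq j}k_i\leq j(j-1)+\sum_{i>j}\min\{j,k_i\}\qquad\text{for all }j.
\]
Suppose that $\epsilon\leq\sqrt\eta$, which has probability $1-o(1)$. The inequality is trivial for $j\geq\sqrt L+1$. For smaller $j$ the left-hand side is at most $jD+N(\tau+\epsilon)=o(N)$, while the right-hand side is at least $N[1-p(0)-\epsilon]-j$, so it holds again. Thus $\alpha_N$ differs by $o(1)$ from the probability $\frac12[1+\langle(-1)^k\rangle^N]$ of an even sum. Along the sizes considered this has lower limit at least $\frac12$.

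\item \emph{Any kernel that admits a coupling $V$.}

Call a graph \emph{allowed} if its degrees lie in the support of $p$ and $Q$ is positive on all its links. Feasible sequences are the degree sequences of allowed graphs, and disjoint unions of allowed graphs are allowed. Let $d$ be the greatest common divisor of the sizes of allowed graphs. Fix finitely many allowed graphs whose sizes already have greatest common divisor $d$. Disjoint unions of their copies realize every multiple of $d$ from some $N_0$ onwards.

Put $M=N-N_0$. Take $\lfloor Mp(0)\rfloor$ isolated nodes and, for each ordered pair $(k,k')$, take $\lfloor M\kav V(k,k')/2kk'\rfloor$ copies of the complete bipartite graph $K_{k,k'}$. Without rounding there would be exactly $Mp(k)$ nodes of degree $k$. Rounding lowers $\sum_i(1+k_i)$ by at most
\[
1+\sum_{kk'}\min\{4kk',\,2M\kav V(k,k')\}\leq1+4D^4+4N\tau=\order(N\eta).
\]
The number $\ell$ of nodes still missing is a multiple of $d$, with $N_0\leq\ell=\order(N\eta)$. Supply them by copies of the fixed graphs. The result is an allowed graph on $N$ nodes with $\epsilon\leq C\eta$, for a constant $C$. Let $\D_N$ consist of all feasible sequences with $\epsilon\leq C\eta$.

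It remains to bound $\alpha_N$. If our graph has $n_k$ nodes of degree $k$, the rearrangements of its degree sequence give
\[
\alpha_N\geq N!\prod_k\frac{p(k)^{n_k}}{n_k!}\geq\prod_{k:\,n_k>0}\frac{1}{en_k}\Big[\frac{Np(k)}{n_k}\Big]^{n_k}.
\]
There are $\order(\sqrt N)$ distinct degrees, since $L=\order(N)$. Moreover $n_k$ can exceed $Np(k)$ only for the finitely many degrees of the fixed graphs, and then by at most $\ell$. Hence $|\log\alpha_N|=\order(\ell+\sqrt N\log N)=o(N)$.

\item \emph{Finite support and a coupling, with all feasible sequences retained.}

In the preceding construction $\ell$ and the number of distinct degrees are now bounded, so $\alpha_N\geq N^{-\order(1)}$. By Hoeffding's inequality the event $\epsilon>N^{-1/4}$ has unconditioned probability $\order(e^{-\gamma\sqrt N})$ for some $\gamma>0$. Since $\epsilon$ is bounded, $\E\,\epsilon=\order(N^{-1/4})$ after conditioning.
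\end{itemize}

\end{document}
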